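\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}

\title{Catoni-style Confidence Sequences without a Moment Bound\\ when Student's Statistic is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct confidence sequences for the mean of i.i.d.\ real observations that take neither a moment bound nor a tail index as input. The only assumption beyond a finite mean is that Student's statistic is tight or, equivalently, that a scale-free skewness coefficient is finite. This covers every stable domain of attraction with index in $(1,2]$, and no limit law is required. Given a bound on the coefficient, coverage holds in finite samples. Without one, it holds for each fixed law as the starting time grows. The width adapts to the law. For power tails of index $\gamma\in(1,2)$ it is $O((\log\log n/n)^{1-1/\gamma})$, and an asymptotic variant also has the Gaussian iterated-logarithm constant when the variance is finite. We prove lower bounds of the same order for arbitrary procedures; they hold along a subsequence and, for asymptotic procedures, at generic laws. We also show that, in models closed under truncation, bounded skewness is necessary and sufficient for valid intervals of the usual root-$n$ length, whereas validity for all laws with a finite $p^{th}$ moment, $1<p<2$, rules out adaptation.
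\end{abstract}

\section{Introduction}

An experimenter who inspects the data as they arrive needs an error guarantee that does not depend on when the experiment ends. Confidence sequences provide one \cite{DR67,HRM21}. For i.i.d.\ observations $X_1,X_2,\ldots$ with mean $\mu$, a confidence sequence (CS) consists of intervals $I_n$, computed from the first $n$ observations, which with probability at least $1-\alpha$ all contain $\mu$.

For data with infinite variance, Bhatt, Fang, Li and Samorodnitsky \cite{BFLS22} and Wang and Ramdas \cite{WR23} build such sequences from the influence functions of Catoni \cite{Cat12}. The user has to supply numbers $p\in(1,2]$ and $v$ with $\E|X_1-\mu|^p\le v$, and the width is then $n^{-(p-1)/p}$ up to logarithmic factors. This leaves two difficulties. First, $p$ and $v$ are rarely known. Second, a law with Pareto tails of index $\gamma\in(1,2)$ has an infinite moment of order $\gamma$, so one must take $p<\gamma$. The intervals are then wider, by a power of $n$, than the scale $n^{-(\gamma-1)/\gamma}$ on which the mean can be estimated. Some assumption is unavoidable \cite{BS56}. We ask which assumption allows a CS to attain the right width for each law, and what that width is.

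\textbf{Literature.}
With a finite variance, the asymptotic confidence sequences of \cite{WASKR24} need no known constants. Ramdas and Martinez-Taboada \cite{RM26} obtain the sharp iterated-logarithm constant together with finite-sample coverage under a moment bound. With an infinite variance, the time-uniform results \cite{BFLS22,WR23,WCMR24} require $p$ and $v$. Hammouda, Minsker and Ndaoud \cite{HMN26} study the limits of fixed-sample intervals with data-driven width. In stable domains of attraction, subsampling gives asymptotic intervals at a fixed sample size \cite{RW99}, and has recently been extended to sequential stopping \cite{BGY26}. We know of no earlier CS that adapts to an unknown tail index.

Several ingredients come from classical limit theory. Griffin \cite{Gri02} characterized the tightness of Student's statistic, and our skewness coefficient is a version of his criterion. Gin\'e and Mason \cite{GM98} showed that tightness implies a bounded self-normalized law of the iterated logarithm (LIL). Their constant depends on the unknown law, and their statistic is centered at the sample mean, whose fluctuations are too large for an optimal CS. The width found here is closely related to the normalizations in the universal LILs of Klass \cite{Kla76} and of Hahn, Kuelbs and Weiner \cite{HKW89}. Iterated-logarithm lower bounds for sequential procedures go back to Farrell \cite{Far64}; see also \cite{DH24}. The lower bound in \cite{BFLS22} concerns Catoni-style intervals and assumes more than two moments.

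Our results, all for i.i.d.\ real observations with a finite mean, are the following.
\begin{itemize}
\item Under a known bound on a skewness coefficient $\kappa(P)$, we give an affine-equivariant CS with finite-sample coverage. Its width is governed by an explicit functional $w_P$ of the true law (Theorem~\ref{thm:known}).
\item We remove the need to know the bound. A single procedure is asymptotically valid, with width of the same order, at every law for which Student's statistic is tight. It can be modified to have the Gaussian LIL width at every law with finite variance (Theorem~\ref{thm:main}).
\item We prove lower bounds of order $w_P(n/\log\log n)$, along a subsequence, for arbitrary procedures. For finite-sample procedures they hold at every law that satisfies the skewness bound strictly and has no atom at its mean. For asymptotic procedures they hold on an open dense set of perturbations of any nondegenerate law with finite skewness (Theorem~\ref{thm:lower}). If asymptotic validity is required only on the stable domains with index in $(1,2)$, the constant can be made arbitrarily small, but not zero (Theorem~\ref{thm:stable}).
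\item We justify the assumption. Validity for all laws with a finite $p^{th}$ moment, $1<p<2$, is incompatible with adaptation (Theorem~\ref{thm:moment}). A model closed under truncation admits uniformly valid root-$n$ intervals if and only if its skewness is bounded (Theorem~\ref{thm:nec}).
\end{itemize}

\textbf{Organization.} Sec.~\ref{sec:PF} contains the definitions. Sec.~\ref{sec:skew} compares moment and skewness assumptions. Sec.~\ref{sec:LB} states the lower bound, and Sec.~\ref{sec:CS} gives the constructions. The proofs are in Sec.~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:PF}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with law $P$ and finite mean $\mu$. Write $\xi=X-\mu$, $\xi_i=X_i-\mu$ and $\Lambda_n=\log\log n$. Monitoring starts at a time $m\ge1$. A procedure is an array of closed intervals $I_{m,n}=I_{m,n}(X_1,\ldots,X_n)$, $n\ge m$, whose lengths are denoted by $|I_{m,n}|$. An interval may be unbounded or empty; in the latter case its length is zero. For a given $m$, the procedure is a level $1-\alpha$ \emph{CS for a class $\mathcal P$} if
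\[
\Pp\bigl(\mu\in I_{m,n}\text{ for all }n\ge m\bigr)\ge1-\alpha\qquad\text{for every }P\in\mathcal P .
\]
It is an \emph{asymptotic CS for $\mathcal P$} if, for each fixed $P\in\mathcal P$, the $\liminf$ of this probability as $m\to\infty$ is at least $1-\alpha$. This is the notion of asymptotic time-uniform coverage used in \cite{WASKR24}. It is satisfied by any single sequence of intervals that almost surely contains $\mu$ for all large $n$.

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$ be Huber's influence function. For $u,t>0$ put
\[
B(u)=\E\psi(\xi/u),\qquad Q(u)=\E\psi^2(\xi/u),
\]
\begin{equation}\label{eq:def}
\kappa(P)=\sup_{u>0}\frac{|B(u)|}{Q(u)},\qquad\qquad
w_P(t)=\inf_{u\ge1}\,u\Bigl(Q(u)+\frac1t\Bigr),
\end{equation}
with $\kappa(P)=0$ for a point mass. We call $\kappa(P)$ the \emph{skewness} of $P$. It is invariant under affine maps and vanishes for symmetric laws. Let $\mathcal T_K=\{P:\kappa(P)\le K\}$.

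The function $Q$ is continuous and nonincreasing, $u^2Q(u)$ is nondecreasing, and $uQ(u)\to0$ as $u\to\infty$ by dominated convergence. Hence $w_P(t)$ decreases to zero, and $w_P(ct)\ge w_P(t)/c$ for $c\ge1$. For nondegenerate $P$ and large $t$, the lower limit $1$ in \eqref{eq:def} can be replaced by any other positive constant without changing the value. Direct calculation gives
\[
w_P(t)\sim\frac{2\sigma}{\sqrt t}\ \text{ if }0<\sigma^2=\E\xi^2<\infty,\qquad
w_P(t)\asymp t^{-\frac{\gamma-1}{\gamma}}\ \text{ if }\Pp(|\xi|>u)\asymp u^{-\gamma},\ 1<\gamma<2 .
\]

\textbf{Objective.} We seek one procedure that is valid on a large class and, at each $P$ in the class, has a width of the smallest possible order.

\section{Moment Assumptions and Skewness Assumptions}\label{sec:skew}

A first idea is to keep the moment assumption and settle for asymptotic coverage. This does not permit adaptation. Let $\mathcal L_p$ be the set of laws with a finite $p^{th}$ moment, with the complete metric $\int(1+|x|^p)\,d|P-P'|$.

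\begin{theorem}\label{thm:moment}
Let $1<p<2$ and $\alpha<1/4$, and let $(I_{m,n})$ be an asymptotic CS for $\mathcal L_p$. For each $P$ in an open dense subset of $\mathcal L_p$ there are $c>0$ and $m_0$ such that
\[
\Pp\bigl(|I_{m,n}|\ge c\,n^{-(p-1)/p}\bigr)\ge1-4\alpha\qquad\text{for all }n\ge m\ge m_0 .
\]
This subset contains bounded laws and, for each $\gamma>p$, laws with exact Pareto tails of index $\gamma$.
\end{theorem}

We therefore turn to skewness. The following lemma is essentially Griffin's theorem \cite{Gri02}; we include a short proof.

\begin{lemma}\label{lem:student}
The skewness $\kappa(P)$ is finite if and only if the sequence $R_n=\sum_{i\le n}\xi_i/(\sum_{i\le n}\xi_i^2)^{1/2}$ is tight, where $0/0=0$.
\end{lemma}

Student's statistic equals $R_n\{(n-1)/(n-R_n^2)\}^{1/2}$, so it is tight exactly when $R_n$ is. In particular, $\kappa(P)<\infty$ throughout the domain of attraction of the normal law, where $R_n$ is asymptotically normal \cite{GGM97}. Moreover, $u|B(u)|\le\int_u^\infty\Pp(|\xi|>s)\,ds$, so the skewness is finite whenever
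\[
\Pp(|\xi|>\lambda u)\le A\lambda^{-p}\,\Pp(|\xi|>u)\qquad\text{for all }\lambda\ge1\text{ and all large }u,
\]
for some $A$ and $p>1$. By Potter's bounds \cite{BGT87}, this includes the stable domains of attraction with index in $(1,2)$. It also includes oscillating power tails that belong to no domain of attraction.

A bound on the skewness cannot be avoided in general. Call $\mathcal P$ \emph{closed under truncation} if, for each $P\in\mathcal P$, it contains the conditional law $P^u$ of $X$ given $|\xi|\le u$ whenever this event has probability at least $1/2$.

\begin{theorem}\label{thm:nec}
For a class $\mathcal P$ of integrable laws that is closed under truncation, the following are equivalent.
\begin{itemize}
\item[(i)] $\sup_{P\in\mathcal P}\kappa(P)<\infty$.
\item[(ii)] There are constants $A,n_0$ and intervals $I_n$ such that, for each $n\ge n_0$, we have $\Pp(\mu\in I_n)\ge0.9$ for all $P\in\mathcal P$, and $\Pp(|I_n|\le A\sigma/\sqrt n)\ge0.9$ for all $P\in\mathcal P$ with finite variance $\sigma^2$.
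\end{itemize}
\end{theorem}

Thus, if such a model admits ordinary root-$n$ intervals at this one confidence level, Theorem~\ref{thm:known} below supplies it with confidence sequences at every level, and these adapt to its infinite-variance members as well.

\section{Lower Bound for Finite Skewness}\label{sec:LB}

An asymptotic procedure may be superefficient at a single law, so we consider a neighborhood. Fix a nondegenerate law $P_0$ with $\kappa(P_0)<\infty$, and let $\xi$, $Q$ and $\E$ refer to $P_0$. Write $\rho_u(y)=y-u\psi(y/u)$. Let $\mathcal H$ be the Banach space of Borel functions $h$ that vanish at infinity, satisfy $\E h(X)=0$, and have
\[
\|h\|=\sup_x|h(x)|+\sup_{u\ge1}\frac{|\E[h(X)\rho_u(\xi)]|}{uQ(u)}<\infty .
\]
For $\|h\|<1/2$ define $dP_h=(1+h)\,dP_0$. These laws have finite skewness, as the proof will show, and their tails are asymptotically equal to those of $P_0$. If $P_0$ lies in a stable domain of attraction, then so do they, with the same index.

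\begin{theorem}\label{thm:lower}
Let $P_0$ be as above and $\alpha<1/4$.
\begin{itemize}
\item[(a)] Suppose that $\kappa(P_0)<K$ and that $P_0$ has no atom at its mean. There are $c,t_0>0$, depending only on $P_0$ and $K$, such that every level $1-\alpha$ CS for $\mathcal T_K$ satisfies, under $P_0$,
\[
\Pp\Bigl(\limsup_{n\to\infty}\frac{|I_{m,n}|}{w_{P_0}(n/\Lambda_n)}\ge c\Bigr)\ge1-2\alpha .
\]
Also, for each $n\ge\max\{m,t_0\log(1/\alpha)\}$, the inequality $|I_{m,n}|\ge c\,w_{P_0}(n/\log(1/\alpha))$ has probability at least $1-\alpha-\alpha^{1/4}$.
\item[(b)] Let $(I_{m,n})$ be an asymptotic CS for $\{P_h:\|h\|<1/2\}$. For each $h$ in an open dense subset of this ball there are $c>0$ and $m_0$ such that, under $P_h$ and for every $m\ge m_0$,
\[
\Pp\Bigl(\limsup_{n\to\infty}\frac{|I_{m,n}|}{w_{P_h}(n/\Lambda_n)}\ge c\Bigr)\ge1-3\alpha .
\]
\end{itemize}
\end{theorem}

No moment beyond the first is assumed, and the form of the intervals is unrestricted. The idea is to tilt $P_0$ on a bounded set. The cutoff is chosen so that the mean moves by a multiple of $w_{P_0}(t)$, the $\chi^2$-divergence is at most $1/t$, and the skewness changes little. A mixture of such tilts over many time scales cannot be distinguished from $P_0$, so the CS must contain one of the tilted means at the corresponding time.

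\section{Catoni-style Confidence Sequence for Unknown Tails}\label{sec:CS}

A Catoni-style CS retains a candidate $x$ while the sum of the influence function values is below a threshold computed from the moment bound. We compute the threshold from the observed squares of the same values, and impose it at all scales at once. Put
\[
S_n(x,u)=\sum_{i=1}^n\psi\Bigl(\frac{X_i-x}{u}\Bigr),\qquad
V_n(x,u)=\sum_{i=1}^n\psi^2\Bigl(\frac{X_i-x}{u}\Bigr),
\]
\[
L_{m,n}=\log\frac{12}{\alpha}+2\log\log_2\frac{4n}{m},\qquad
D_{m,n}(x)=\sup_{u>0}\frac{|S_n(x,u)|}{V_n(x,u)+L_{m,n}} .
\]
Let $I_{m,n}(r)$ be the closed convex hull of $\{x:D_{m,n}(x)\le r\}$. It is affine equivariant and does not depend on the order of the observations.

\begin{theorem}[Known skewness bound]\label{thm:known}
Let $\kappa(P)\le K$, $r=6K+23$, $m\ge1$ and $0<\alpha<1$. With probability at least $1-\alpha$, for all $n\ge m$ we have $\mu\in I_{m,n}(r)$ and
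\begin{equation}\label{eq:width}
|I_{m,n}(r)|\le80\,r\,u\Bigl(Q(u)+\frac{L_{m,n}}n\Bigr)\quad\text{for every $u>0$ with}\quad Q(u)+\frac{L_{m,n}}n<\frac1{160r^2}.
\end{equation}
In particular, $|I_{m,n}(r)|\le80\,r\,w_P(n/L_{m,n})$ whenever $w_P(n/L_{m,n})<1/(160r^2)$.
\end{theorem}

Theorem~\ref{thm:lower}(a) shows that both terms in $L_{m,n}$ are needed, up to constants depending on $P$ and $K$. The interval cannot be required to contain the sample mean $\bar X_n$. Indeed, under Pareto tails $|\xi_n|>(n\log n)^{1/\gamma}$ infinitely often, so $|\bar X_n-\mu|/w_P(n/\Lambda_n)$ is almost surely unbounded.

To dispense with $K$, we use the smallest threshold that some candidate mean can meet:
\[
\widehat\kappa_{m,n}=\inf_{x\in\bbr}D_{m,n}(x),\qquad \widehat I_{m,n}=I_{m,n}\bigl(6\widehat\kappa_{m,n}+29\bigr).
\]
The only inputs are $\alpha$ and $m$. To recover the Gaussian constant, let $s_n^2=n^{-1}\sum_{i\le n}(X_i-\bar X_n)^2$ and $a_n=n^{-1}\sum_{i\le n}|X_i-\bar X_n|$, and set
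\[
G_n=\Bigl[\bar X_n\pm\frac{s_n}{\sqrt n}\bigl(\sqrt{2\Lambda_n}+\Lambda_n^{2/5}\bigr)\Bigr]\quad\text{if }n\ge16\text{ and }s_n\le2a_n\Lambda_n^{1/8},
\]
and $G_n=\bbr$ otherwise. The following is our main result.

\begin{theorem}[Unknown skewness]\label{thm:main}
Let $P$ be any nondegenerate integrable law for which Student's statistic is tight, and let $\kappa=\kappa(P)$.
\begin{itemize}
\item[(a)] $\liminf_{m\to\infty}\Pp(\mu\in\widehat I_{m,n}\text{ for all }n\ge m)\ge1-\alpha$. If $\kappa\le1$, the probability is at least $1-\alpha$ for every $m$. For any $\kappa$ and each fixed $m$, almost surely $\mu\in\widehat I_{m,n}$ for all large $n$.
\item[(b)] For each $m$, with probability at least $1-\alpha$ the length $|\widehat I_{m,n}|$ obeys the bound \eqref{eq:width} for all $n\ge m$, with $r=36\kappa+167$. Moreover, for an absolute constant $C$,
\[
\limsup_{n\to\infty}\frac{|\widehat I_{m,n}|}{w_P(n/\Lambda_n)}\le C(1+\kappa)\qquad\text{a.s.}
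\]
\item[(c)] Almost surely $\mu\in G_n$ for all large $n$. Hence $I^*_{m,n}=\widehat I_{m,n}\cap G_n$ is also an asymptotic CS for all such laws, and it obeys the bounds in (b). If $P$ has finite variance $\sigma^2$, then
\[
\limsup_{n\to\infty}\frac{|I^*_{m,n}|}{2\sigma\sqrt{2\Lambda_n/n}}\le1\qquad\text{a.s.}
\]
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:lower}(b), no asymptotic CS for this class has width $o(w_P(n/\Lambda_n))$ at every law. By the classical LIL, the constant in (c) is the best possible for intervals centered at $\bar X_n$, even for normal data with known variance.

One may ask for a corresponding sharp constant under infinite variance. If validity is required only on the stable domains, there is none.

\begin{theorem}[Stable domains]\label{thm:stable}
For every $\vep>0$ there is a sequence of intervals $J_n$ with the following property. For every $P$ in the domain of attraction of a stable law of any index $\gamma\in(1,2)$, almost surely $\mu\in J_n$ for all large $n$ and $\limsup_n|J_n|/w_P(n/\Lambda_n)\le\vep$.
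\end{theorem}

Theorem~\ref{thm:lower}(b) excludes $\vep=0$, even if $\gamma$ is known. The construction extrapolates the contribution of the tails to the mean, an idea used by Peng \cite{Pen01}. It clips only $O(\Lambda_n)$ observations, and therefore needs no second-order condition on the tails.

\section{Proofs of Main Results}\label{sec:proofs}

We use Ville's inequality and two of its standard consequences. Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ and $x>0$. If $|Y-\E Y|\le b$, the maximal Bernstein inequality gives
\begin{equation}\label{eq:bern}
\Pp\Bigl(\max_{n\le N}\Bigl|\sum_{i\le n}(Y_i-\E Y)\Bigr|>\sqrt{2Nx\,\E Y^2}+bx\Bigr)\le2e^{-x}.
\end{equation}
If $Y\ge0$, then $\E e^{\lambda(\E Y-Y)}\le e^{\lambda^2\E Y^2/2}$ for $\lambda>0$, and so
\begin{equation}\label{eq:lowtail}
\Pp\Bigl(\max_{n\le N}\sum_{i\le n}(\E Y-Y_i)>\sqrt{2Nx\,\E Y^2}\Bigr)\le e^{-x}.
\end{equation}

We begin with three lemmas. The first turns pointwise coverage into locally uniform coverage. Category arguments of this kind are used for hypothesis testing in \cite{DP94}.

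\begin{lemma}\label{lem:baire}
Let $(P_h)$ be indexed by an open subset of a complete metric space, with $P_h$ continuous in total variation and its mean $\mu_h$ continuous. Let $(I_{m,n})$ be an asymptotic CS for this family. Then every point of an open dense set has a neighborhood $U$ and an integer $m_0$ such that
\[
\pi_m(h):=\Pp_h\bigl(\mu_h\in I_{m,n}\text{ for all }n\ge m\bigr)\ge1-3\alpha/2\qquad\text{for all }h\in U,\ m\ge m_0 .
\]
\end{lemma}

\textbf{Proof}: Fix $N\ge m$, let $F=\bigcap_{n=m}^NI_{m,n}$, and let $h_k\to h$. Since $F$ depends on $N$ observations, $\Pp_{h_k}(\mu_{h_k}\in F)=\Pp_h(\mu_{h_k}\in F)+o(1)$. Since $F$ is closed, Fatou's lemma bounds the $\limsup$ by $\Pp_h(\mu_h\in F)$. Thus $\pi_m$, an infimum over $N$ of upper semicontinuous functions, is upper semicontinuous. The sets $\{h:\pi_m(h)\ge1-3\alpha/2\text{ for all }m\ge m_0\}$, $m_0\ge1$, are therefore closed, and they cover the index set. By Baire's theorem, the union of their interiors is dense. \hfill$\square$

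\begin{lemma}\label{lem:event}
Let $\kappa(P)\le K$. With probability at least $1-\alpha$, for all $n\ge m$ and $u>0$,
\begin{equation}\label{eq:event}
D_{m,n}(\mu)\le6K+23,\qquad V_n(\mu,u)+L_{m,n}\le5\bigl(nQ(u)+L_{m,n}\bigr).
\end{equation}
\end{lemma}

\textbf{Proof}: Write $S(u)=S_n(\mu,u)$, $V(u)=V_n(\mu,u)$ and $L=L_{m,n}$. Extend the definitions to $u=0$ by continuity, so that $\psi(\xi/0)=\operatorname{sgn}\xi$. We use a grid that depends on $P$; it appears only in the analysis. For $j\in\mathbb Z$, choose $u_j>0$ with $Q(u_j)=2^{-j}/m$ if $2^{-j}/m<Q(0)$, and put $u_j=0$ otherwise. Let $N_j=2^{-j}n/m$. Then $nQ(u_j)\le N_j$, with equality if $u_j>0$.

For $Y=\psi(\xi/u_j)$ and $Q=Q(u_j)$ we have $|Y|\le1$ and $|\E Y|\le KQ$. Hence
\[
\E e^{\pm Y}\le1+(K+1)Q,\qquad \E e^{Y^2}\le1+2Q,\qquad \E e^{-Y^2}\le1-0.63\,Q .
\]
Let $\ell_j=\log\{12(1+|j|)^2/\alpha\}$, and apply Ville's inequality to the four corresponding exponential supermartingales. Since $\sum_j4e^{-\ell_j}\le\alpha$, with probability at least $1-\alpha$ we have, for all $j$ and $n$,
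\begin{equation}\label{eq:grid}
|S(u_j)|\le(K+1)N_j+\ell_j,\qquad 0.63\,nQ(u_j)-\ell_j\le V(u_j)\le2N_j+\ell_j .
\end{equation}

Fix $n\ge m$ and put $J=\lceil\log_2(n/m)\rceil$, so that $N_J\le1$. We claim that $\ell_j\le L+N_j/4$ for all $j\le J$. For $j\ge0$ this follows from $1+J\le\log_2(4n/m)$. For $j<0$ it follows from $N_j\ge2^{|j|}$ and $2\log(1+|j|)\le2\log2+2^{|j|}/4$.

Given $u>0$, let $j$ be the largest integer not exceeding $J$ with $u_j\le u$. The difference $\psi(\xi/u)-(u_j/u)\psi(\xi/u_j)$ vanishes when $|\xi|\le u_j$, and has absolute value at most one otherwise. Hence \eqref{eq:grid} gives
\begin{equation}\label{eq:bracket}
|S(u)|\le|S(u_j)|+V(u_j)\le(K+\tfrac72)N_j+2L,\qquad V(u)\le V(u_j)\le\tfrac94N_j+L .
\end{equation}
If $j<J$, then $u_{j+1}>u>0$. In this case $N_j\le2nQ(u)$, and
\[
V(u)\ge V(u_{j+1})\ge(0.63-0.25)N_j/2-L\ge N_j/6-L .
\]
If $j=J$, then $N_j\le1\le L$. In both cases $N_j\le6(V(u)+L)$ and $N_j\le2nQ(u)+L$. Substituting these bounds in \eqref{eq:bracket} proves \eqref{eq:event}. \hfill$\square$

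\begin{lemma}\label{lem:det}
Let $r\ge1$, and suppose that $D_{m,n}(\mu)\le r$ and $D_{m,n}(x)\le r$. For every $u>0$ with $V_n(\mu,u)+L_{m,n}<n/(32r^2)$,
\[
|x-\mu|\le8\,r\,u\,\bigl(V_n(\mu,u)+L_{m,n}\bigr)/n .
\]
\end{lemma}

\textbf{Proof}: Keep the abbreviations $V(u)$ and $L$, and let $\Delta=|x-\mu|>0$. First consider any $u\ge4r\Delta$, and put $y=\Delta/u\le1/(4r)$. The differences $\psi(\xi_i/u)-\psi((X_i-x)/u)$ all have the same sign. They have absolute value $y$ when $|\xi_i|\le u/2$, which fails for at most $4V(u)$ indices. Also $V_n(x,u)\le2V(u)+2ny^2$. Therefore
\[
y\bigl(n-4V(u)\bigr)\le|S_n(\mu,u)|+|S_n(x,u)|\le r\bigl(3V(u)+2L+2ny^2\bigr).
\]
Since $4y\le r$ and $2ry\le1/2$, we obtain $y\le8r(V(u)+L)/n$, which is the stated bound. If instead $u<4r\Delta$, apply this inequality at $u'=4r\Delta$. It gives $n\le32r^2(V(u')+L)\le32r^2(V(u)+L)$, contrary to the assumption on $u$. \hfill$\square$

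\medskip
\textbf{Proof of Theorem~\ref{thm:moment}}: Apply Lemma~\ref{lem:baire} to $\mathcal L_p$. Let $P$ belong to the open dense set, with $U$ containing the ball of radius $\vep$ about $P$. Put
\[
P'=(1-\alpha/n)P+(\alpha/n)\delta_z,\qquad z=\{\vep n/(2\alpha)\}^{1/p}.
\]
For large $n$ we have $P'\in U$, and the mean $\mu'$ of $P'$ satisfies $\mu'-\mu=\alpha(z-\mu)/n\ge cn^{-(p-1)/p}$. The laws of $n$ observations under $P$ and $P'$ are within $\alpha$ in total variation. So, after increasing $m_0$, the interval $I_{m,n}$ contains both $\mu$ and $\mu'$ with $P$-probability at least $1-3\alpha/2-3\alpha/2-\alpha$.

Bounded laws are dense in $\mathcal L_p$. So are their mixtures with a Pareto law of a given index $\gamma>p$. Both families therefore meet the open set. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:student}}: Suppose $\kappa(P)=\infty$. Since $|B|/Q\le Q^{-1/2}$, there is a sequence $u\to\infty$ along which $|B(u)|/Q(u)\to\infty$. Take $n=\lfloor1/(2Q(u))\rfloor$. Then $|\E S_n(\mu,u)|\to\infty$, while the variance of $S_n(\mu,u)$ and the mean of $V_n(\mu,u)$ are at most $1/2$. Thus $|S_n(\mu,u)|/V_n(\mu,u)^{1/2}\to\infty$ in probability. With probability at least $1/2$ no $|\xi_i|$, $i\le n$, exceeds $u$, and then this ratio equals $|R_n|$. So $R_n$ is not tight.

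Conversely, let $r=6\kappa(P)+23<\infty$. Take $m=n$ in Lemma~\ref{lem:event}, so that $L=L_{n,n}=\log(48/\alpha)$, and suppose that \eqref{eq:event} holds. If at most $L$ of the $\xi_i$ are nonzero, then $|R_n|\le\sqrt L$. Otherwise choose $u$ with $V_n(\mu,u)=L$. Then $\sum\xi_i^2\ge u^2L$, and at most $L$ of the $|\xi_i|$ exceed $u$. By the Cauchy--Schwarz inequality,
\[
\Bigl|\sum\xi_i\Bigr|\le u|S_n(\mu,u)|+\Bigl(L\sum\xi_i^2\Bigr)^{1/2}\le(2r+1)\Bigl(L\sum\xi_i^2\Bigr)^{1/2}.
\]
As $\alpha$ is arbitrary, $R_n$ is tight. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:nec}}: Assume (i). Apply Theorem~\ref{thm:known}, whose proof below uses only Lemmas~\ref{lem:event} and~\ref{lem:det}, with $m=n$ and $\alpha=0.1$. Since $Q(u)\le\sigma^2/u^2$, the choice $u=\sigma(n/L_{n,n})^{1/2}$ in \eqref{eq:width} gives (ii). If $\sigma=0$, let $u\downarrow0$ instead.

Assume (ii), with $n_0$ an integer. Fix a nondegenerate $P\in\mathcal P$ and $u>0$, and write $Q=Q(u)$. If $Q>1/(2n_0)$, then $|B(u)|/Q\le Q^{-1/2}\le\sqrt{2n_0}$. Otherwise let $n=\lfloor1/(2Q)\rfloor\ge\max\{n_0,1/(4Q)\}$. Since $\Pp(|\xi|>u)\le Q\le1/2$, the law $P^u$ belongs to $\mathcal P$ and has variance at most $2u^2Q$. The laws of $n$ observations under $P$ and $P^u$ are within $nQ\le1/2$ in total variation. Under $P^u$, therefore, $I_n$ contains both means and satisfies the length bound with probability at least $0.2$. It follows that the two means differ by at most $Au(2Q/n)^{1/2}\le3AuQ$. Hence
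\[
|B(u)|\le u^{-1}\bigl|\E\xi\one\{|\xi|\le u\}\bigr|+\Pp(|\xi|>u)\le(3A+1)Q ,
\]
and $\kappa(P)\le\max\{3A+1,\sqrt{2n_0}\}$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}}: Quantities without a subscript refer to $P_0$, and $w=w_{P_0}$. Let $\Delta=\E[\xi h(X)]$ be the difference between the means of $P_h$ and $P_0$.

\emph{Step 1: the skewness of $P_h$.} We have $\psi^2(a+b)\le2\psi^2(a)+2b^2$, and both $u^2Q(u)$ and $u^2Q_h(u)$ are positive and nondecreasing. Hence $Q_h\asymp Q$ on $[1,\infty)$, and $w_{P_h}\asymp w$. Next, $uB_h(u)=-\E[(1+h(X))\rho_u(\xi-\Delta)]$. For $u\ge\max\{1,2|\Delta|\}$ we have $|\rho_u(\xi-\Delta)-\rho_u(\xi)|\le|\Delta|\one\{|\xi|>u/2\}$, so
\begin{equation}\label{eq:Bh}
|B_h(u)|\le\bigl(\kappa(P_0)+\|h\|+6|\Delta|\bigr)Q(u).
\end{equation}
Thus $\kappa(P_h)<\infty$.

Now let $h\to0$, so that $\Delta\to0$. By Minkowski's inequality, uniformly in $u\ge1$,
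\[
Q_h(u)^{1/2}\ge(1-\|h\|)^{1/2}\bigl(Q(u)^{1/2}-|\Delta|/u\bigr)\ge(1-o(1))\,Q(u)^{1/2}.
\]
For $y\ne0$ we have $\sup_u|\psi((y-\Delta)/u)-\psi(y/u)|\to0$. If $P_0$ has no atom at its mean, dominated convergence shows that $B_h\to B$ and $Q_h\to Q$ uniformly on $(0,1]$, where $Q\ge Q(1)>0$. Together with \eqref{eq:Bh}, this shows that under the assumptions of (a), $P_h\in\mathcal T_K$ for all $h$ near zero.

\emph{Step 2: a tilt.} We show that for all large $t$ there is $g_t\in\mathcal H$ with
\begin{equation}\label{eq:tilt}
\|g_t\|\le3,\qquad \E g_t^2(X)\le\frac1{2t},\qquad \E[\xi g_t(X)]\ge\frac{w(t)}{16}.
\end{equation}
The function $f(u)=uQ(u)=u^{-1}\int_0^u2s\,\Pp(|\xi|>s)\,ds$ is positive, continuous, and tends to zero. For large $t$ there is a smallest $z>1$ with $f(z)=w(t)/4$. We have $f>w(t)/4$ on $[1,z)$, and $z\to\infty$ as $t\to\infty$. From $w(t)\le f(z)+z/t$ we get $z\ge tw(t)/2$. The left derivative of $f$ at $z$ is $2\Pp(|\xi|\ge z)-Q(z)$, and it is nonpositive. Consequently $\nu=\E\xi^2\one\{|\xi|<z\}=z^2\{Q(z)-\Pp(|\xi|\ge z)\}$ satisfies
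\[
zw(t)/8\le\nu\le zw(t)/4 .
\]
Let $b=\E[\xi\mid|\xi|<z]$ and $g_t(X)=z^{-1}(\xi-b)\one\{|\xi|<z\}$. Then $\E g_t=0$, $|g_t|\le2$ and $\E g_t^2\le\nu/z^2\le1/(2t)$. As $t\to\infty$, $b\to0$ and $\nu$ stays away from zero, so eventually $\E[\xi g_t]\ge(\nu-b^2)/z\ge w(t)/16$. Finally, $\E[g_t\rho_u(\xi)]=0$ for $u\ge z$. For $1\le u<z$, the Cauchy--Schwarz inequality gives $|\E[g_t\rho_u(\xi)]|\le\E|g_t\xi|\le\nu/z\le f(u)$. This proves \eqref{eq:tilt}.

\emph{Step 3: many time scales.} Fix $m$. Suppose that the time-uniform coverage is at least $\beta$ throughout a ball of radius $4\vep$ about $h$, contained in $\{\|\cdot\|<1/2\}$. For a large integer $J$ and $J<j\le2J$, put $n_j=2^j$, $t_j=2n_j/\log J$ and $h_j=h+\vep g_{t_j}$. Let $Z_j$ be the likelihood ratio of $P_{h_j}$ to $P_h$ for the first $n_j$ observations. We use the standard second moment method for mixtures. For $i\le j$, \eqref{eq:tilt} gives
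\[
\E_hZ_iZ_j=\Bigl(1+\vep^2\,\E\frac{g_{t_i}g_{t_j}}{1+h}\Bigr)^{n_i}\le\exp\Bigl(\frac{n_i}{\sqrt{t_it_j}}\Bigr)=\exp\Bigl(2^{-(j-i)/2}\,\frac{\log J}2\Bigr).
\]
Let $\bar Z=J^{-1}\sum_jZ_j$. The pairs with $|i-j|\le J^{1/4}$ contribute $O(J^{-1/4})$ to $\E_h\bar Z^2$, and the other pairs contribute at most $1+o(1)$. Since $\E_h\bar Z=1$, it follows that $\bar Z\to1$ in $L^2$.

Let $A_J$ be the event that $\mu_{h_j}\in I_{m,n_j}$ for some $j\in(J,2J]$. Coverage under $P_{h_j}$ gives $\E_h[Z_j\one_{A_J}]\ge\beta$ for each $j$. Hence $\Pp_h(A_J)\ge\beta-o(1)$, and with $P_h$-probability at least $\beta$ infinitely many $A_J$ occur. For large $J$ we have $t_j\le4n_j/\Lambda_{n_j}$, so $\mu_{h_j}-\mu_h\ge\vep\,w(n_j/\Lambda_{n_j})/64$. Intersecting with the event that $\mu_h$ is always covered yields
\begin{equation}\label{eq:lil}
\Pp_h\Bigl(\limsup_{n\to\infty}\frac{|I_{m,n}|}{w(n/\Lambda_n)}\ge\frac\vep{64}\Bigr)\ge2\beta-1 .
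\end{equation}

\emph{Step 4: conclusion.} Part (b) follows from \eqref{eq:lil}, Lemma~\ref{lem:baire} and $w_{P_h}\asymp w$. In (a), Step 1 allows $h=0$ and $\beta=1-\alpha$, with $\vep$ depending only on $P_0$ and $K$. This gives the first assertion.

For the second, let $t=2n/\log(1/\alpha)$ and $P'=P_{\vep g_t}$, with mean $\mu'$. Then $\int(dP_0/dP')^2\,dP'\le1+1/t$. By the Cauchy--Schwarz inequality, the $P_0$-probability that $\mu'\notin I_{m,n}$ is at most $(\alpha e^{n/t})^{1/2}=\alpha^{1/4}$. Since $\mu'-\mu\ge\vep\,w(n/\log(1/\alpha))/32$, the assertion follows. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:known}}: On the event \eqref{eq:event} we have $\mu\in I_{m,n}(r)$ for all $n\ge m$. For $u$ as in \eqref{eq:width}, Lemma~\ref{lem:det} places every $x$ with $D_{m,n}(x)\le r$ within $40ru(Q(u)+L_{m,n}/n)$ of $\mu$. This proves \eqref{eq:width}. For the last assertion, a minimizer $u\ge1$ in \eqref{eq:def} satisfies $Q(u)+1/t\le w_P(t)$. \hfill$\square$

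\medskip
\textbf{Proof of Theorem~\ref{thm:main}}: \emph{Parts (a) and (b).} Fix $m$. Replacing $\alpha$ by any $\alpha'>0$ changes $L_{m,n}$ by a constant, while $L_{m,n}\to\infty$. Applying Lemma~\ref{lem:event} with $\alpha'\downarrow0$ therefore shows that, almost surely,
\begin{equation}\label{eq:as}
\limsup_{n\to\infty}D_{m,n}(\mu)\le6\kappa+23,\qquad
\limsup_{n\to\infty}\,\sup_{u>0}\frac{V_n(\mu,u)+L_{m,n}}{nQ(u)+L_{m,n}}\le5 .
\end{equation}
By Lemma~\ref{lem:det}, for each fixed $r>6\kappa+23$ and all large $n$,
\begin{equation}\label{eq:loc}
D_{m,n}(x)\le r\quad\Longrightarrow\quad|x-\mu|\le48\,r\,w_P(n/L_{m,n}).
\end{equation}
Since $\widehat\kappa_{m,n}\le D_{m,n}(\mu)$, the threshold defining $\widehat I_{m,n}$ is at most $36\kappa+167$ on the event \eqref{eq:event}, and almost surely it is eventually at most $36\kappa+168$. The first statement of (b) now follows as in Theorem~\ref{thm:known}. The second follows from \eqref{eq:loc}, because $L_{m,n}\le3\Lambda_n$ for large $n$.

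Next we show that, almost surely,
\begin{equation}\label{eq:cons}
\liminf_{n\to\infty}\widehat\kappa_{m,n}\ge\kappa .
\end{equation}
Work on the event where \eqref{eq:as} holds and the strong law holds for $\psi(\xi/u)$ and $\psi^2(\xi/u)$ at all rational $u$. Choose $x_n$ with $D_{m,n}(x_n)\le\widehat\kappa_{m,n}+1/n$. By \eqref{eq:loc}, $x_n\to\mu$. As $\psi$ and $\psi^2$ are Lipschitz, $S_n(x_n,u)/n\to B(u)$ and $V_n(x_n,u)/n\to Q(u)$ for each rational $u>0$. Thus $\liminf_nD_{m,n}(x_n)\ge|B(u)|/Q(u)$, and taking the supremum over $u$ proves \eqref{eq:cons}.

Together, \eqref{eq:as} and \eqref{eq:cons} give $\mu\in\widehat I_{m,n}$ for all large $n$. On the event \eqref{eq:event} with $K=\kappa$, the mean is covered at every $n\ge m$ for which $\widehat\kappa_{m,n}\ge\kappa-1$. If $\kappa\le1$, this is every $n\ge m$. In general $\widehat\kappa_{m,n}\ge\widehat\kappa_{1,n}$, and \eqref{eq:cons} shows that $\Pp(\inf_{n\ge m}\widehat\kappa_{1,n}\ge\kappa-1)\to1$ as $m\to\infty$. This proves (a).

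\emph{Part (c).} If the variance is finite, then eventually $G_n\ne\bbr$, and $|G_n|\sim2\sigma\sqrt{2\Lambda_n/n}$. It remains to prove eventual coverage for every law with $\kappa<\infty$. The point is that a slowly growing clipped variance leaves room for only a few scales with non-Gaussian behavior.

Put $H(u)=u^2Q(u)=\E\min\{\xi^2,u^2\}$, $c_u(y)=u\psi(y/u)$ and $\widehat\sigma_n^2=n^{-1}\sum_{i\le n}\xi_i^2$. Almost surely $\liminf\widehat\sigma_n>0$, $\widehat\sigma_n^2=s_n^2+o(1)$ and $a_n\to\E|\xi|$. Epoch $j$ consists of the times $2^{j-1}<n\le2^j$, and we consider only large $j$. Set
\[
\lambda=\log j=\Lambda_n+O(1),\qquad v_j=2^{j/2},\qquad u_j=v_j/\lambda,\qquad \delta_j=H(v_j)-H(u_j).
\]
Group $k$ consists of the epochs with $2^{k-1}<\lambda\le2^k$. Within this group, each point lies in at most $2k+1$ of the intervals $[u_j,v_j]$. Since $H$ is nondecreasing, for every $A>0$,
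\begin{equation}\label{eq:budget}
\sum_{j\in\text{group }k:\ H(v_j)\le A}\delta_j\le(2k+1)A .
\end{equation}
Applying \eqref{eq:lowtail} to $Y=\min\{\xi^2,b^2\}$ shows that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:varlow}
\widehat\sigma_n^2\ge H(b)-\bigl(8b^2H(b)\,x\,2^{-j}\bigr)^{1/2}\qquad\text{throughout epoch }j .
\end{equation}
Take $b=u_j$ and $x=2\lambda$. By the Borel--Cantelli lemma, almost surely in all late epochs,
\begin{equation}\label{eq:Hsig}
H(u_j)^{1/2}\le\widehat\sigma_n+4\lambda^{-1/2}.
\end{equation}

We first show that, almost surely, every late epoch in which some $G_n\ne\bbr$ has $H(v_j)\le\lambda^{1/3}$. At such a time $\widehat\sigma_n^2=O(\lambda^{1/4})$, so $H(u_j)\le\lambda^{1/3}/2$ by \eqref{eq:Hsig}. Consider the deterministic set of epochs with $H(u_j)\le\lambda^{1/3}/2$ and $H(v_j)>\lambda^{1/3}$. These have $\delta_j\ge1/2$ and $H(v_j)\le\lambda^2H(u_j)\le\lambda^3$. By \eqref{eq:budget}, group $k$ contains $O(k8^k)$ of them. In each one, \eqref{eq:varlow} with $b=v_j$ and $x=\lambda^{1/3}/32$ gives $\widehat\sigma_n^2\ge\lambda^{1/3}/2$ throughout the epoch, except with probability $\exp(-\lambda^{1/3}/32)$. These probabilities are summable over the set. Hence $G_n=\bbr$ throughout all but finitely many of these epochs, as required.

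Now consider the epochs with $H(v_j)\le\lambda^{1/3}$. Write $Y_i=c_{u_j}(\xi_i)$ and $Z_i=c_{v_j}(\xi_i)-Y_i$. Then
\begin{equation}\label{eq:four}
\sum_{i\le n}\xi_i=\sum_{i\le n}(Y_i-\E Y_i)+\sum_{i\le n}(Z_i-\E Z_i)+\sum_{i\le n}\rho_{v_j}(\xi_i)+n\,\E c_{v_j}(\xi).
\end{equation}
The last term has absolute value at most $n\kappa H(v_j)/v_j\le\kappa\,2^{j/2}\lambda^{1/3}$.

For the second and third terms, note that $\E Z_i^2\le\delta_j$ and $2^j\,\Pp(|\xi|>v_j)\le2\delta_j$. By the inequalities of Kolmogorov and Markov, outside an event of probability $3\delta_j\lambda^{-1/2}$ the second term is bounded by $2^{j/2}\lambda^{1/4}$ throughout the epoch, and at most $\lambda^{1/2}$ of the $|\xi_i|$, $i\le2^j$, exceed $v_j$. The third term is then bounded by $\lambda^{1/4}\sqrt n\,\widehat\sigma_n$. By \eqref{eq:budget}, the exceptional probabilities in group $k$ sum to $O(k2^{-k/6})$, which is summable in $k$.

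For the first term, apply \eqref{eq:bern} with $b=2u_j$ and $x=\lambda+3\log\lambda$ at the horizons $N=2^{j-1}(1+i/\lceil\lambda\rceil)$, $1\le i\le\lceil\lambda\rceil$. The total failure probability is $O(1/(j\log^2j))$, which is summable. Each $n$ in the epoch has a horizon in $[n,n(1+1/\lambda)]$. Using \eqref{eq:Hsig}, the first term is eventually bounded by
\[
\sqrt{nH(u_j)}\,\bigl(\sqrt{2\lambda}+o(1)\bigr)+O(\sqrt n)\le\sqrt n\,\widehat\sigma_n\bigl(\sqrt{2\Lambda_n}+O(1)\bigr).
\]

Combining the four bounds in \eqref{eq:four}, almost surely at all large times with $G_n\ne\bbr$,
\[
\sqrt n\,|\bar X_n-\mu|\le\widehat\sigma_n\bigl(\sqrt{2\Lambda_n}+O(\Lambda_n^{1/3})\bigr).
\]
Since $\widehat\sigma_n^2=s_n^2+(\bar X_n-\mu)^2$, this also gives $\widehat\sigma_n=s_n(1+O(\Lambda_n/n))$ at those times. As $1/3<2/5$, we conclude that $\mu\in G_n$ for all large $n$. \hfill$\square$

\medskip
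\textbf{Proof of Theorem~\ref{thm:stable}}: The tail $T(u)=\Pp(|X|>u)$ is regularly varying with index $-\gamma$, and $\Pp(X>u)/T(u)$ converges to some $\pi\in[0,1]$. Karamata's theorem \cite{BGT87} gives
\[
Q_0(u):=\E\psi^2(X/u)\sim\frac{2T(u)}{2-\gamma}\sim Q(u),\qquad
b(u):=\mu-u\,\E\psi(X/u)=\Bigl(\frac{2\pi-1}{\gamma-1}+o(1)\Bigr)uT(u).
\]
With $\theta=2^{1-\gamma}$, it follows that
\begin{equation}\label{eq:extrap}
b(u)=O(uQ_0(u)),\qquad b(2u)-\theta b(u)=o(uQ_0(u)).
\end{equation}
Apply \eqref{eq:bern} with $N=2^j$ and $x=3\log j$, and take a union bound over the powers of two in $[1,2^{j+1}]$. Almost surely, for all large $n$ and all powers of two $u\in[1,2n]$, both $S_n(0,u)$ and $V_n(0,u)$ are within
\begin{equation}\label{eq:dev}
8\bigl(\sqrt{nQ_0(u)\Lambda_n}+\Lambda_n\bigr)
\end{equation}
of their expectations.

Let $z_n$ be the largest power of two not exceeding $n^{1/4}$, and put $\widehat\gamma=\log_2\{V_n(0,z_n)/V_n(0,2z_n)\}$. Since $nQ_0(2z_n)$ is at least a constant multiple of $\sqrt n$, \eqref{eq:dev} implies $\widehat\gamma\to\gamma$ almost surely. Set $J_n=\bbr$ unless $n\ge16$ and $\widehat\gamma$ is defined and lies in $(1,2)$. Fix a continuous function $M:(1,2)\to[1000,\infty)$ such that
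\[
\frac{320\,M(s)^{1/2-1/s}}{1-2^{1-s}}\le\vep\qquad\text{for all }s\in(1,2).
\]
This is possible because the exponent is negative. Put $\widehat M=M(\widehat\gamma)$ and $\widehat\theta=2^{1-\widehat\gamma}$. Let $\widehat u$ be the smallest power of two $u\ge z_n$ with $V_n(0,u)\le\widehat M\Lambda_n$, and define
\[
J_n=\Biggl[\frac{\widehat u\,\bigl\{2S_n(0,2\widehat u)-\widehat\theta\,S_n(0,\widehat u)\bigr\}}{n(1-\widehat\theta)}\ \pm\ \frac{40\,\widehat M^{1/2}\,\widehat u\,\Lambda_n}{n(1-\widehat\theta)}\Biggr].
\]
By \eqref{eq:dev} and $nQ_0(n/2)\to0$, for large $n$ we have $z_n<\widehat u\le n$. Applying \eqref{eq:dev} at $\widehat u$ and $\widehat u/2$, and using $\widehat M\ge1000$, gives
\begin{equation}\label{eq:uhat}
nQ_0(\widehat u)\le2\widehat M\Lambda_n,\qquad nQ_0(\widehat u/2)\ge\widehat M\Lambda_n/2 .
\end{equation}
The center of $J_n$ therefore differs from $\mu$ by at most
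\[
\frac1{1-\widehat\theta}\Bigl\{24\bigl((2\widehat M)^{1/2}+1\bigr)\frac{\widehat u\Lambda_n}n+\bigl|b(2\widehat u)-\widehat\theta\,b(\widehat u)\bigr|\Bigr\}.
\]
The first term in braces is at most $36\widehat M^{1/2}\widehat u\Lambda_n/n$. The second is $o(\widehat u\Lambda_n/n)$ by \eqref{eq:extrap} and \eqref{eq:uhat}. Hence $\mu\in J_n$ for all large $n$.

Finally, let $d_n$ solve $Q(d_n)=\Lambda_n/n$. By \eqref{eq:uhat} and regular variation, $\limsup_n\widehat u/d_n\le4M(\gamma)^{-1/\gamma}$. The function $uQ(u)$ is regularly varying with negative index, so $\inf_{1\le u\le d_n}uQ(u)\sim d_nQ(d_n)$ \cite[Theorem 1.5.3]{BGT87}. Considering $u\le d_n$ and $u\ge d_n$ separately in \eqref{eq:def} gives $w_P(n/\Lambda_n)\ge(1-o(1))\,d_n\Lambda_n/n$. Thus
\[
\limsup_{n\to\infty}\frac{|J_n|}{w_P(n/\Lambda_n)}\le\frac{320\,M(\gamma)^{1/2-1/\gamma}}{1-2^{1-\gamma}}\le\vep .
\]
This completes the proof. \hfill$\square$

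\section{Conclusion}

For i.i.d.\ observations with a finite mean, tightness of Student's statistic is enough for a confidence sequence whose width adapts to the tails. A known skewness bound gives finite-sample coverage, and the same statistic calibrates itself asymptotically when no bound is known. In both cases the width has order at most $w_P(n/\log\log n)$, and Theorem~\ref{thm:lower} shows in what sense this order cannot be improved.

The results have limitations. The constants in Theorem~\ref{thm:known} are large and were not optimized. Coverage is guaranteed to be at least $1-\alpha$ and is not claimed to be exact, and the asymptotic guarantees are not uniform in $P$. Sharp finite-sample constants, and self-calibration under dependence, remain open.

\end{document}
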